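\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ninf}[1]{\lVert{#1}\rVert_\infty}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\absbigg}[1]{\biggl\lvert{#1}\biggr\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\expec}{\operatorname{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\oh}{\operatorname{\mathrm{o}}}
\newcommand{\Oh}{\operatorname{\mathrm{O}}}
\newcommand{\Op}{\Oh_{\pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Ac}{\mathscr{A}}
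\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Xc}{\mathscr{X}}
\newcommand{\supf}{\sup_{f \in \Fc}}

\title{An elementary proof of the risk bound when fitting\\
infinitely many response functions by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that every member of a Vapnik--Chervonenkis class of response functions is fitted by ordinary least squares, using one random design and a growing number of features. Plassier, Portier and Segers obtained a convergence rate for the largest of the resulting excess risks by means of a concentration inequality for degenerate U-processes. We give a short, self-contained proof of their theorem. Uniformity over the class comes from one symmetrization and one finite net, applied to a vector-valued sample mean that carries its own empirical second moment as an extra coordinate. No U-statistics, chaining or contraction principle are needed. The proof also yields a smaller remainder term and dispenses with one of the assumptions.
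\end{abstract}

\section{Introduction}

\paragraph{Context.}

A function that is expensive to evaluate is often replaced by a \textit{surrogate model}, fitted to its values at a few random inputs. In stochastic programming or in Monte Carlo integration with control variates, a whole family of such functions has to be handled at once. Linear least squares suits this task, since the same inputs and the same Gram matrix serve for every member of the family. What is then needed is a guarantee that holds for all members together.

\paragraph{Framework.}

Let $\Fc$ be a bounded Vapnik--Chervonenkis (VC) class of response functions, each of which is regressed on $d_n$ features using the same $n$ independent inputs. \citet[Theorem~1]{pps} bound the supremum over $\Fc$ of the excess prediction risk. When the modelling errors decay no faster than a power of $n$, their rate reads
\[
	\gamma_n^2 \, \frac{\log n}{n} + L_n^2 \left( \frac{\log n}{n} \right)^{3/2},
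\]
where $\gamma_n$ and $L_n$ bound the leverage-weighted errors in $L^2$-norm and in supremum norm, respectively.

The problem comes down to bounding the Euclidean norm of a vector-valued sample mean, uniformly over $\Fc$. The original proof expands the square of this norm into a double sum. The diagonal is treated by inequalities of \citet{talagrand} and \citet{gineguillou}, and the rest by the theorem of \citet{major} on suprema of degenerate U-statistics. This requires covering numbers for three derived classes of functions, as well as several auxiliary sequences, tuned so as to stay in the range where Major's bound is valid.

\paragraph{Uniform convergence rate without U-statistics.}

We leave the norm unexpanded and rely on two observations. First, the usual bound on the maximum of finitely many Rademacher sums holds for vectors exactly as for scalars, whatever the dimension. As the rate contains a logarithm anyway, it is enough to apply this bound to a single fine net of $\Fc$. Second, the empirical second moment that enters the bound can be appended to the vector as one more coordinate. The expected supremum is then bounded in terms of its own square root, and solving the inequality gives
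\[
	\gamma_n^2 \, \frac{\log n}{n} + L_n^2 \left( \frac{\log n}{n} \right)^{2}.
\]
Modelling errors that decay arbitrarily fast are covered by the same calculation, so that the original theorem is recovered in full (Corollary~\ref{cor:pps}).

Beyond the inequalities of Jensen, Markov, Cauchy--Schwarz and Bessel, the only result used without proof is the Golden--Thompson trace inequality. It serves to control the empirical Gram matrix, a step in which $\Fc$ plays no part.

\paragraph{Related results.}

The setting, the reduction in Section~\ref{sec:setup} and the use of Bessel's inequality to compare two error functions are taken from \citet{pps}. We know of no other proof of their theorem. Symmetrization followed by a single net is the classical route to uniform laws of large numbers \citep[Chapter~II]{pollard}. Bounding an expected supremum in terms of itself is familiar for real-valued processes, where it is combined with chaining and the contraction principle; see \citet{gineguillou} and \citet[Theorem~2.1]{vdvw}. Closest in method are \citet{elhanchi}, who study least squares over a family of feature maps. For a finite family, they bound the same kind of vector-valued maximum by symmetrization, solving a separate quadratic inequality for the empirical second moments. The extra coordinate used here merges those two steps into one. Our two auxiliary lemmas are known results; we credit them where they are stated and include their proofs.

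\paragraph{Paper outline.}

Section~\ref{sec:setup} describes the regression problem. Section~\ref{sec:thm} states the result and Section~\ref{sec:sketch} explains how its proof is organized. The appendices contain the complete proofs.

\section{Fitting many response functions on a common design}
\label{sec:setup}

\paragraph{Linear model and least squares fit.}

Let $X_1, \ldots, X_n$ be independent random variables with distribution $P$ on a measurable space $(\Xc, \Ac)$. For a function $g$ with real, vector or matrix values, write $P(g) = \expec[g(X_1)]$ and $P_n(g) = n^{-1} \sum_{i=1}^n g(X_i)$. The Euclidean norm is denoted by $\abs{\,\cdot\,}$.

For every $n$, we are given a square-integrable feature map $h_n : \Xc \to \reals^{d_n}$, with $d_n \ge 1$, whose Gram matrix $G_n = P(h_n h_n^\T)$ is invertible. Let $\Fc$ be a nonempty class of square-integrable real functions on $\Xc$. For $f \in \Fc$, the risk $L_f(b) = P[(f - h_n^\T b)^2]$ is minimal at $\beta_{n,f} = G_n^{-1} P(h_n f)$, and the least squares estimator $\hat\beta_{n,f}$ is a minimizer of $b \mapsto P_n[(f - h_n^\T b)^2]$. The whitened feature map $\hbar_n = G_n^{-1/2} h_n$ satisfies $P(\hbar_n \hbar_n^\T) = I$, and the error function is
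\begin{equation}
\label{eq:eps}
	\eps_{n,f} = f - h_n^\T \beta_{n,f} = f - \hbar_n^\T P(\hbar_n f),
	\qquad \text{so that} \qquad P(\hbar_n \eps_{n,f}) = 0.
\end{equation}

\paragraph{Worst-case excess risk.}

The random variable to be bounded is
\[
	R_n = \supf \bigl\{ L_f(\hat\beta_{n,f}) - L_f(\beta_{n,f}) \bigr\}.
\]
By the orthogonality in~\eqref{eq:eps}, the excess risk for $f$ equals $\abs{z}^2$, where $z = G_n^{1/2} (\hat\beta_{n,f} - \beta_{n,f})$. With $\Sigma_n = P_n(\hbar_n \hbar_n^\T)$, the normal equations read $\Sigma_n z = P_n(\hbar_n \eps_{n,f})$. Whenever the smallest eigenvalue $\lambda_{\min}(\Sigma_n)$ is positive, we thus have
\begin{equation}
\label{eq:reduction}
	R_n \le \frac{T_n^2}{\lambda_{\min}(\Sigma_n)^2}
	\qquad \text{where} \qquad
	T_n = \supf \abs{P_n(\hbar_n \eps_{n,f})}.
\end{equation}

\section{Convergence rate of the worst-case excess risk}
\label{sec:thm}

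\subsection{Notation}

Write $\ninf{g} = \sup_{x \in \Xc} \abs{g(x)}$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $(a)_+ = a \vee 0$. The \emph{leverage function} is $q_n = \abs{\hbar_n}^2$; it satisfies $\ninf{q_n} \ge P(q_n) = d_n \ge 1$. For nonnegative random variables $Y_n$ and numbers $c_n \ge 0$, we write $Y_n = \Op(c_n)$ if $\limsup_{n \to \infty} \pr(Y_n > t c_n)$ tends to zero as $t \to \infty$.

\subsection{Conditions}

\begin{condition}
\label{cond:q}
The norm $\ninf{q_n}$ is finite for all large $n$, and, as $n \to \infty$, either
\begin{enumerate}[(a)]
	\item $P(q_n^2) = \oh(n)$, or
	\item $\ninf{q_n} \log(2 d_n) = \oh(n)$.
\end{enumerate}
\end{condition}

Since $d_n^2 \le P(q_n^2)$ and $d_n \le \ninf{q_n}$, both alternatives imply $d_n \le n$ for large $n$.

\begin{condition}
\label{cond:F}
The class $\Fc$ is finite or countable, and there is a measurable function $F$ with $\ninf{F} < \infty$ such that $\abs{f} \le F$ on $\Xc$ for all $f \in \Fc$.
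\end{condition}

\begin{condition}
\label{cond:VC}
There exist $v > 0$ and $A \ge 1$ such that, for every probability measure $Q$ on $(\Xc, \Ac)$ and every $\eta \in (0,1)$, the class $\Fc$ can be covered by at most $(A/\eta)^v$ closed balls in $L^2(Q)$ of radius $\eta \norm{F}_{L^2(Q)}$.
\end{condition}

These conditions are implied by Conditions~1--3 in \citet{pps}. There, alternative~(a) comes with the further requirement $\log \ninf{q_n} = \Oh(\log n)$, which we do not need.

\subsection{Main result}

The size of the error functions is measured by
\[
	M_n = \supf \ninf{\eps_{n,f}}, \qquad
	\gamma_n^2 = \supf P(q_n \eps_{n,f}^2), \qquad
	L_n^2 = M_n^2 \ninf{q_n}.
\]
All three are finite as soon as $\ninf{q_n}$ is, since \eqref{eq:eps} and Bessel's inequality give $\abs{\eps_{n,f}} \le (1 + q_n^{1/2}) \ninf{F}$. If $M_n = 0$, we read $\log M_n^{-1}$ as $+\infty$.

\begin{theorem}[Rate of the worst-case excess risk]
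\label{thm:main}
Under Conditions~\ref{cond:q}, \ref{cond:F} and~\ref{cond:VC}, we have, as $n \to \infty$,
\[
	R_n = \Op \bigl( \gamma_n^2 s_n + L_n^2 s_n^2 \bigr)
	\qquad \text{where} \qquad
	s_n = 1 \wedge \frac{\log n + (\log M_n^{-1})_+}{n}.
\]
\end{theorem}

\begin{corollary}[The rate of Plassier, Portier and Segers]
\label{cor:pps}
Under the same conditions, for every sequence $\tau_n \ge L_n^2$, we have, as $n \to \infty$,
\[
	R_n = \Op \Bigl( \bigl\{ \gamma_n^2 \vee (\tau_n r_n^{1/2}) \bigr\} \, r_n \Bigr)
	\qquad \text{where} \qquad
	r_n = 1 \wedge \left[ \frac{\log n}{n} \left\{ 1 + \left( \frac{(\log M_n^{-1})_+}{\log n} \right)^{3/2} \right\} \right].
\]
\end{corollary}

Theorem~1 in \citet{pps} is the case $\tau_n = L_n^2 \{1 \vee (a_n / M_n)\}$, for a positive sequence $a_n$ constructed in their proof. Its value is immaterial here.

If $(\log M_n^{-1})_+ = \Oh(\log n)$, Theorem~\ref{thm:main} gives the simplified rate $R_n = \Op(\gamma_n^2 n^{-1} \log n)$ provided that $L_n^2 = \Oh(\gamma_n^2 \, n / \log n)$. Their Corollary~1 reaches this rate under the stronger assumption $L_n^2 = \Oh(\gamma_n^2 \sqrt{n / \log n})$.

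\section{Sketch of proof of Theorem~\ref{thm:main}}
\label{sec:sketch}

The denominator in~\eqref{eq:reduction} does not depend on $\Fc$ and is bounded away from zero with high probability.

\begin{lemma}
\label{lem:gram}
Under Condition~\ref{cond:q}, we have $\pr\{ \lambda_{\min}(\Sigma_n) \le 1/4 \} \to 0$ as $n \to \infty$.
\end{lemma}

This is a weak form of Lemma~1 in \citet{pps}. We prove it by a second moment calculation in case~(a), as in \citet{portiersegers}, and by the method of \citet{ahlswedewinter} in case~(b).

For the numerator, let $\sigma_1, \ldots, \sigma_n$ be independent signs, uniform on $\{-1, +1\}$ and independent of the sample. The next lemma is the finite class bound of \citet{massart}, with vectors in place of scalars. Dimension-free exponential bounds of this kind are classical \citep{pinelis}, and the comparison of moments by which we prove it is folklore.

\begin{lemma}
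\label{lem:finite}
Let $y_{j,i}$, for $1 \le j \le N$ and $1 \le i \le n$, be fixed vectors in a Euclidean space such that $\sum_{i=1}^n \abs{y_{j,i}}^2 \le V$ for every $j$. Then
\[
	\expec \max_{1 \le j \le N} \absbigg{\sum_{i=1}^n \sigma_i y_{j,i}} \le \sqrt{2 V \log(2N)}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

Put $\psi_f = \hbar_n \eps_{n,f}$. If we symmetrize $T_n$ and apply Lemma~\ref{lem:finite} on a net of $\Fc$, then $V/n$ is the random variable $\supf P_n(\abs{\psi_f}^2)$, whereas the rate should involve $\gamma_n^2 = \supf P(\abs{\psi_f}^2)$. We therefore run the argument on the vectors $(\psi_f, \abs{\psi_f}^2 / L_n)$ instead. The uniform deviation $Z$ of their sample means controls both quantities: $T_n \le Z$ and $P_n(\abs{\psi_f}^2) \le \gamma_n^2 + L_n Z$. The result is an inequality for $\expec Z$ whose solution is as follows.

\begin{proposition}[Maximal inequality]
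\label{prop:max}
Assume Conditions~\ref{cond:F} and~\ref{cond:VC} and let $n$ be such that $\ninf{q_n} < \infty$. For $\eta \in (0,1)$ and $\ell = n^{-1} \log\{ 2 (A/\eta)^v \}$, we have
\[
	\expec T_n \le 8 \gamma_n \sqrt{\ell} + 16 L_n \ell + 72 \, d_n \eta \ninf{F}.
\]
\end{proposition}

Proposition~\ref{prop:max} is proved in Appendix~\ref{app:prop}. Its last term is the error due to the net. Since $\ell$ depends on $\eta$ only through a logarithm, we can afford the choice $\eta = (1 \wedge M_n) / n^2$, which makes that term harmless. The theorem follows; see Appendix~\ref{app:thm}.

\appendix

\section{Auxiliary lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
\emph{Case~(a).} The matrix $\Sigma_n$ is the average of $n$ independent matrices with mean $I$ and Frobenius norm $\abs{\hbar_n(X_i) \hbar_n(X_i)^\T}_{\mathrm{F}} = q_n(X_i)$. Hence $\expec \abs{\Sigma_n - I}_{\mathrm{F}}^2 \le P(q_n^2) / n \to 0$. As $\lambda_{\min}(\Sigma_n) \ge 1 - \abs{\Sigma_n - I}_{\mathrm{F}}$, the claim follows from Markov's inequality.

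\emph{Case~(b).} Put $K = \ninf{q_n}$, $W_i = \hbar_n(X_i) \hbar_n(X_i)^\T / K$ and $S_i = W_1 + \cdots + W_i$, with $S_0 = 0$. The inequality of \citet{golden} and \citet{thompson} states that $\tr \rme^{B + C} \le \tr(\rme^B \rme^C)$ for real symmetric matrices $B$ and $C$. The eigenvalues of $W_i$ lie in $[0,1]$, where $\rme^{-x} \le 1 - x/2$. Therefore
\[
	\tr \rme^{-S_i} \le \tr\bigl( \rme^{-S_{i-1}} \rme^{-W_i} \bigr) \le \tr\bigl\{ \rme^{-S_{i-1}} (I - W_i/2) \bigr\}.
\]
Since $W_i$ is independent of $S_{i-1}$ and has mean $I/K$, induction gives
\[
	\expec \tr \rme^{-S_n} \le d_n \{1 - 1/(2K)\}^n \le d_n \rme^{-n/(2K)}.
\]
If $\lambda_{\min}(\Sigma_n) \le 1/4$, then $\tr \rme^{-S_n} \ge \rme^{-n/(4K)}$, because $S_n = n \Sigma_n / K$. By Markov's inequality, this has probability at most $d_n \rme^{-n/(4K)}$, which tends to zero by~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
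Fix $j$ and write $y_i = y_{j,i}$. For every integer $p \ge 0$,
\[
	\expec \absbigg{\sum_i \sigma_i y_i}^{2p}
	= \expec \biggl( \sum_{i,k} \sigma_i \sigma_k \, y_i^\T y_k \biggr)^p
	\le \expec \biggl( \sum_{i,k} \sigma_i \sigma_k \, \abs{y_i} \abs{y_k} \biggr)^p
	= \expec \biggl( \sum_i \sigma_i \abs{y_i} \biggr)^{2p}.
\]
To see the inequality, expand both powers and compare term by term: every product of signs has expectation $0$ or $1$, and $\abs{y_i^\T y_k} \le \abs{y_i} \abs{y_k}$. Summing the power series of $\cosh$, we get, for $t > 0$,
\[
	\expec \cosh \biggl( t \absbigg{\sum_i \sigma_i y_i} \biggr)
	\le \expec \cosh \biggl( t \sum_i \sigma_i \abs{y_i} \biggr)
	= \prod_i \cosh(t \abs{y_i})
	\le \rme^{t^2 V / 2}.
\]
Let $\mu$ be the expected maximum in the statement. Using Jensen's inequality, bounding the maximum by the sum over $j$ and noting that $\rme^x \le 2 \cosh x$, we find $\rme^{t \mu} \le 2 N \rme^{t^2 V / 2}$. Thus $\mu \le t^{-1} \log(2N) + tV/2$, and it remains to take the infimum over $t > 0$.
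\end{proof}

\section{Proof of Proposition~\ref{prop:max}}
\label{app:prop}

We drop the index $n$ from $d_n$, $\hbar_n$, $q_n$, $\eps_{n,f}$, $\gamma_n$ and $L_n$. The functions $\psi_f = \hbar \eps_f$ satisfy $P(\psi_f) = 0$, $P(\abs{\psi_f}^2) \le \gamma^2$ and $\abs{\psi_f} \le L$. We may assume $L > 0$, as otherwise $T_n = 0$.

\paragraph{Step 1: An extra coordinate.}

Define
\[
	\phi_f = \bigl( \psi_f, \, \abs{\psi_f}^2 / L \bigr) : \Xc \to \reals^{d+1}
	\qquad \text{and} \qquad
	Z = \supf \abs{P_n(\phi_f) - P(\phi_f)}.
\]
The variable $Z$ is bounded, and it is measurable since $\Fc$ is countable. From $\abs{\psi_f} \le L$ we get, for $f, g \in \Fc$,
\begin{equation}
\label{eq:lift}
	\abs{\phi_f}^2 \le 2 \abs{\psi_f}^2
	\qquad \text{and} \qquad
	\abs{\phi_f - \phi_g} \le 3 \abs{\psi_f - \psi_g}.
\end{equation}
The first $d$ coordinates of $\phi_f$ show that $T_n \le Z$. The last one shows that $P_n(\abs{\psi_f}^2) \le \gamma^2 + LZ$, whence
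\begin{equation}
\label{eq:variance}
	\forall f \in \Fc, \qquad \sum_{i=1}^n \abs{\phi_f(X_i)}^2 \le 2n (\gamma^2 + L Z).
\end{equation}

\paragraph{Step 2: A net.}

Fix the sample and apply Condition~\ref{cond:VC} to $Q = (P + P_n)/2$. Pick one member of $\Fc$ in each ball that meets $\Fc$. This gives a set $\Fc_0 \subset \Fc$ of at most $(A/\eta)^v$ functions such that every $f \in \Fc$ is within $L^2(Q)$-distance $\delta = 2 \eta \ninf{F}$ of some $g \in \Fc_0$. For $u = f - g$, both $P(u^2)$ and $P_n(u^2)$ are then at most $2 \delta^2$. By~\eqref{eq:eps} and Bessel's inequality $\abs{P(\hbar u)}^2 \le P(u^2)$,
\[
	\abs{\psi_f - \psi_g}
	= q^{1/2} \, \abs{u - \hbar^\T P(\hbar u)}
	\le q^{1/2} \abs{u} + \sqrt{2} \, \delta q.
\]
Integrate with respect to $P_n$ and use~\eqref{eq:lift} and the Cauchy--Schwarz inequality to obtain
\begin{equation}
\label{eq:net}
	P_n(\abs{\phi_f - \phi_g}) \le \Delta
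	\qquad \text{where} \qquad
	\Delta = 3 \sqrt{2} \, \delta \, \Bigl\{ \sqrt{P_n(q)} + P_n(q) \Bigr\}.
\end{equation}
Since $\expec P_n(q) = d \ge 1$, we have $\expec \Delta \le 6 \sqrt{2} \, \delta d \le 18 \, d \eta \ninf{F}$.

\paragraph{Step 3: Symmetrization.}

Let $X_1', \ldots, X_n'$ be a copy of the sample, independent of everything else. By Jensen's inequality, and because exchanging $X_i$ and $X_i'$ does not alter the joint distribution,
\begin{align*}
	\expec Z
	&\le \expec \supf \absbigg{\frac{1}{n} \sum_{i=1}^n \{ \phi_f(X_i) - \phi_f(X_i') \}} \\
	&= \expec \supf \absbigg{\frac{1}{n} \sum_{i=1}^n \sigma_i \{ \phi_f(X_i) - \phi_f(X_i') \}}
	\le 2 \expec \supf \absbigg{\frac{1}{n} \sum_{i=1}^n \sigma_i \phi_f(X_i)}.
\end{align*}
Let $\expec_\sigma$ denote the average over the signs, the sample being fixed. By~\eqref{eq:net}, restricting the last supremum to $\Fc_0$ lowers it by at most $\Delta$. On $\Fc_0$, apply Lemma~\ref{lem:finite} with $\log(2N) \le n \ell$ and with $V = 2n(\gamma^2 + LZ)$, as permitted by~\eqref{eq:variance}. This gives
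\[
	\expec_\sigma \supf \absbigg{\frac{1}{n} \sum_{i=1}^n \sigma_i \phi_f(X_i)}
	\le 2 \sqrt{\ell (\gamma^2 + LZ)} + \Delta.
\]
Neither side involves $\Fc_0$, so the net need not be chosen measurably. Take expectations and write $m = \expec Z$. By Jensen's inequality and the bound $4 \sqrt{L \ell m} \le m/2 + 8 L \ell$,
\[
	m \le 4 \sqrt{\ell (\gamma^2 + L m)} + 2 \expec \Delta
	\le 4 \gamma \sqrt{\ell} + \frac{m}{2} + 8 L \ell + 36 \, d \eta \ninf{F}.
\]
As $m$ is finite, we may subtract $m/2$ from both sides. Since $\expec T_n \le m$, the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pps}}
\label{app:thm}

Let $n \ge 3$ be so large that $d_n \le n$ and $\ninf{q_n} < \infty$. We claim that
\begin{equation}
\label{eq:ET}
	\expec T_n \le C \bigl( \gamma_n \sqrt{s_n} + L_n s_n \bigr)
\end{equation}
for a constant $C$ depending only on $v$, $A$ and $\ninf{F}$. If $s_n = 1$, this holds because $T_n \le L_n$. If $s_n < 1$, then $M_n > 0$ and $n s_n = \log n + (\log M_n^{-1})_+ \ge 1$. For $\eta = (1 \wedge M_n) / n^2$, we then have
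\[
	\ell = \frac{\log(2 A^v) + 2 v \log n + v (\log M_n^{-1})_+}{n} \le \{ \log(2A^v) + 2v \} \, s_n
	\qquad \text{and} \qquad
	d_n \eta \le \frac{M_n}{n} \le L_n s_n,
\]
so that \eqref{eq:ET} follows from Proposition~\ref{prop:max}.

By~\eqref{eq:ET} and Markov's inequality, $T_n^2 = \Op(\gamma_n^2 s_n + L_n^2 s_n^2)$. By~\eqref{eq:reduction} and Lemma~\ref{lem:gram}, we have $R_n \le 16 \, T_n^2$ with probability tending to one. This proves the theorem. \qed

\paragraph{Proof of Corollary~\ref{cor:pps}.}

The inequality $1 + x \le 2(1 + x^{3/2})$, applied to $x = (\log M_n^{-1})_+ / \log n$, gives $s_n \le 2 r_n$. Since $r_n \le 1$ and $L_n^2 \le \tau_n$,
\[
	\gamma_n^2 s_n + L_n^2 s_n^2
	\le 2 \gamma_n^2 r_n + 4 \tau_n r_n^{3/2}
	\le 6 \bigl\{ \gamma_n^2 \vee (\tau_n r_n^{1/2}) \bigr\} \, r_n,
\]
and the corollary follows from Theorem~\ref{thm:main}. \qed

\end{document}
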